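# A Short Proof of the Optimal Call Price Bound under Bounded Quadratic Variation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** DeMarzo, Kremer and Mansour (2005) proposed a closed form for the least cost of super-replicating a European call when the interest rate is zero, the squared returns sum to at most $q^2<1$, and the number of trading periods is unrestricted. They checked it numerically and derived the lower bound under a differentiability assumption. We give a short, complete proof of the formula and of the optimality of its delta hedge. The upper bound comes from the sign of one derivative, and the lower bound from one explicit martingale. We also prove, without a minimax theorem, that the optimal bound is the value of their zero sum game.

## 1. Introduction

A trading strategy that never falls far behind the better of a stock and a bond can be used to hedge a call option. DeMarzo, Kremer and Mansour (2005), henceforth DKM, used this observation to turn regret guarantees into option price bounds that need no probabilistic model. Their main result concerns the best such bound under a limit on quadratic variation. It is the value of a zero sum game, and as the number of periods grows it converges to an explicit function of the stock price and the volatility budget (their Proposition 4 and equation (8)).

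DKM reach the game value through continuity, compactness and the minimax theorem of Sion (1958). To reach the formula, they pass to a limiting dynamic program, assume that its solution is differentiable, identify the hedge, solve two differential equations, and optimize the point where the solutions meet. This shows that the price is at least the formula. For equality, which is what makes the formula an arbitrage bound, they rely on numerical evidence and state that they have no analytic proof.

We prove both inequalities directly, over the whole range for which the formula was proposed: a budget $q^2<1$ and no binding limit on individual returns. We use only one-variable calculus and finite expectations, and none of DKM's lemmas.

The key step is to show that the delta hedge remains adequately funded after any admissible return. It is natural to fix today's state and vary tomorrow's. That leads to comparisons between power functions with different exponents, and to separate cases according to which branch of the formula applies on each day. We instead *fix tomorrow's state and vary today's*. The wealth that the hedge delivers is then monotone on each side of the zero return, and one calculation covers every case.

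Section 2 sets out the model and Section 3 recalls the link to regret. Section 4 derives the results from three lemmas, which are proved in the Appendix.

### 1.1. Illustration

Let the stock price and the strike be 1, and let $q=1/2$. The formula gives a price of $9/32$ and a hedge of $9/16$ shares.

**EXAMPLE 1 (The adversary).** Many tiny steps can move the price a fixed distance while using almost no quadratic variation. Let the adversary move the price up to $4/3$ in this way, making each step a fair bet by adding a small chance of a 50% crash. In the limit the price arrives with probability $(3/4)^2=9/16$. He then spends the budget on a fair move of $\pm50\%$, so that the option pays 1 or 0. Its expected payoff is $9/32$, and no hedge can cost less.

**EXAMPLE 2 (The investor).** Suppose the first return is $0.3$. The price is now $1.3$, the remaining budget is $0.4^2$, and the hedge is worth $0.45$. The same state is reached by a return $t$ from the price $1.3/(1+t)$ and the budget $0.4^2+t^2$. We will show that, among the hedges set up at these earlier states, the one with $t=0$ delivers the least wealth. That one delivers exactly what the formula requires at the new state, about $0.415$. So all the others deliver enough.

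### 1.2. Literature Review

The formula, its hedge, and the insight that the binding scenarios are jumps which exhaust the budget are due to DKM. Their work was developed in DeMarzo, Kremer and Mansour (2006, 2016), and the later article reports a solution for the optimal path-independent strategy. We know of no earlier complete proof of the formula. We have not been able to consult the full texts of those two articles, so our comparisons and numbering refer to the 2005 manuscript.

For continuous price paths, a bound on quadratic variation leads to the Black and Scholes (1973) price; see Mykland (2000). Abernethy, Frongillo and Wibisono (2012) obtain that price as the limit of a game with vanishing jumps and a variance constraint in each period. They also use Sion's theorem. In our setting the whole budget may be spent on one jump, and the limit is different.

The closest mathematical work we know is Stolyarov, Vasyunin, Zatitskiy and Zlotnikov (2021). They obtain sharp estimates for martingales with bounded square function by a reduction to Bellman functions on the space BMO. Their payoffs depend on the sum of the increments, whereas ours depends on the product $\prod(1+r_j)$, so their theorems do not directly give the formula.

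Several of our tools are standard. Verifying a candidate function through a one-step inequality is Burkholder's method; see Osękowski (2012). Extremal models with a single jump appear in Hobson and Klimmek (2012). Lemma 1 is the usual one-period super-hedging argument; see Föllmer and Schied (2004). Our main contribution is the monotonicity argument that proves Lemma 2.

## 2. Model

There are $n$ periods, a bond with zero interest, and a stock that pays no dividends. The stock price satisfies $S_0=S>0$ and $S_j=S_{j-1}(1+r_j)$. For $q\ge0$ and $m>0$, the admissible price paths are

$$\Psi_n(q,m)=\Big\{r\in(-1,\infty)^n:\ \sum_{j=1}^n r_j^2\le q^2,\ \max_j|r_j|\le m\Big\}.$$

A trading strategy starts with wealth $G_0$ and holds $\Delta_j$ shares during period $j$, where $\Delta_j$ depends only on $r_1,\dots,r_{j-1}$. Its wealth is $G_j=G_{j-1}+r_jS_{j-1}\Delta_j$. We write $x^+=\max\{x,0\}$.

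**DEFINITION 1.** The optimal bound $V_n(S,q)$ is the infimum of $G_0$ over strategies with $G_n\ge(S_n-1)^+$ on every path in $\Psi_n(q,m)$.

We suppress $m$, and we use $q$ as the argument where DKM use $q^2$. For a strike $K>0$ the bound is $KV_n(S/K,q)$, by scaling. The constant path and the strategy of holding one share show that $0\le V_n(S,q)\le S$. We have $V_0(S,q)=(S-1)^+$, and separating off the first period gives

$$V_n(S,q)=\inf_\Delta\ \sup_{r\in\Psi_1(q,m)}\Big\{V_{n-1}\big(S(1+r),\sqrt{q^2-r^2}\big)-rS\Delta\Big\}.\tag{1}$$

## 3. Regret

**DEFINITION 2.** Let $S_0=1$ and $\alpha,\beta>0$. Following DKM, a strategy with $G_0=1$ provides an $(\alpha,\beta)$ guarantee if $G_n\ge\max\{\alpha,\beta S_n\}$ on every admissible path.

The guaranteed payoff consists of cash and calls:

$$\max\{\alpha,\beta S_n\}=\alpha+\alpha\big((\beta/\alpha)S_n-1\big)^+.\tag{2}$$

Its least cost is therefore $\alpha\big(1+V_n(\beta/\alpha,q)\big)$. Thus the optimal price bound also determines the optimal regret guarantee.

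## 4. Optimal Bounds

### 4.1. The zero sum game

In each period an adversary announces the distribution of the next return $\theta$, and the investor then chooses a position. The adversary receives the option payoff less the trading gains. The value of the game is defined by $f_0(S,q)=(S-1)^+$ and

$$f_n(S,q)=\sup_\theta\ \inf_\Delta\ E\Big[f_{n-1}\big(S(1+\theta),\sqrt{q^2-\theta^2}\big)-\theta S\Delta\Big].$$

Here $\theta$ ranges over the random variables with values in $\Psi_1(q,m)$ for which the expectation is defined.

**LEMMA 1.** Let $g$ be a bounded function on an interval $I$ with $0$ in its interior. Let $c$ be the supremum of $Eg(\theta)$ over mean-zero $\theta$ taking at most two values in $I$. Then there is a real $\lambda$ such that $g(r)\le c+\lambda r$ for all $r\in I$.

**PROPOSITION 1.** For all $n\ge0$, $S>0$, $q\ge0$ and $m>0$, we have $f_n(S,q)=V_n(S,q)$.

**PROOF.** The cases $n=0$ and $q=0$ are immediate. Otherwise, assume the claim for $n-1$ and apply Lemma 1 to $g(r)=V_{n-1}(S(1+r),\sqrt{q^2-r^2})$ on $\Psi_1(q,m)$. Then

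$$c\le f_n(S,q)\le V_n(S,q)\le c.$$

The first inequality holds because $\Delta$ has no effect when $E\theta=0$. The second follows from (1), since an expectation is at most a supremum. For the third, take $\Delta=\lambda/S$ in (1). ♦

### 4.2. The closed form

This subsection does not depend on the previous one. For $S>0$ and $0<q<1$, DKM's formula is

$$F(S,q)=\begin{cases}\dfrac{q}{2(1-q)}\big((1-q^2)S\big)^{1/q}, & S\le\dfrac1{1-q^2},\\[3mm] S-1+\dfrac{q}{2(1+q)}\big((1-q^2)S\big)^{-1/q}, & S\ge\dfrac1{1-q^2}.\end{cases}\tag{3}$$

Set $F(S,0)=(S-1)^+$, and write $F_S$ for the derivative in $S$. The next two lemmas describe what the investor and the adversary can achieve.

**LEMMA 2.** The function $F$ is continuous on $(0,\infty)\times[0,1)$. For $0<q<1$ it is differentiable in $S$, and for all $|r|\le q$,

$$F(S,q)+rSF_S(S,q)\ \ge\ F\big(S(1+r),\sqrt{q^2-r^2}\big).\tag{4}$$

**LEMMA 3.** If $0<p<q<1$ and $m\ge q$, then $\liminf_{n\to\infty}V_n(S,q)\ge F(S,p)$.

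**PROPOSITION 2 (Main result).** Let $S>0$, $0<q<1$ and $m\ge q$.

(i) Put $q_j=(q^2-r_1^2-\dots-r_j^2)^{1/2}$. Start with wealth $F(S,q)$ and hold $F_S(S_{j-1},q_{j-1})$ shares in period $j$, or none if $q_{j-1}=0$. Then $G_n\ge(S_n-1)^+$ for every $n$ and every path in $\Psi_n(q,m)$.

(ii) This cost is optimal:
$$\lim_{n\to\infty}V_n(S,q)=\sup_nV_n(S,q)=F(S,q).$$

(iii) The function $F$ solves the limiting dynamic program
$$F(S,q)=\min_\Delta\ \max_{|r|\le q}\Big\{F\big(S(1+r),\sqrt{q^2-r^2}\big)-rS\Delta\Big\},$$
and the only minimizer is $\Delta=F_S(S,q)$.

**PROOF.** (i) By (4) and induction, $G_j\ge F(S_j,q_j)$ for all $j$. (Once $q_j=0$, neither side changes.) It remains to see that $F$ dominates the payoff at every state. For a zero budget this is the definition. For a positive budget, average (4) over $r=\pm q$:

$$F(S,q)\ge\tfrac12\big(S(1+q)-1\big)^++\tfrac12\big(S(1-q)-1\big)^+\ge(S-1)^+.$$

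(ii) Part (i) gives $V_n\le F$ for all $n$. For the converse, let $p\uparrow q$ in Lemma 3.

(iii) Taking $r=0$ shows that the maximum is at least $F(S,q)$ for every $\Delta$. By (4), equality holds for $\Delta=F_S$. For any minimizer, therefore, $r=0$ maximizes the expression in braces. Its derivative at $r=0$ is $S(F_S-\Delta)$ on each branch of (3) that applies there, so $\Delta=F_S$. ♦

Combining (i) and (ii) with (2) gives the optimal regret guarantees.

**COROLLARY 1.** Let $0<q<1$ and $m\ge q$. An $(\alpha,\beta)$ guarantee is attainable for every horizon if and only if $\alpha\big(1+F(\beta/\alpha,q)\big)\le1$. In that case a single strategy attains it for all horizons.

### 4.3. Relation to Black and Scholes

The Black–Scholes price with total variance $q^2$ is $E(Se^{qZ-q^2/2}-1)^+$, where $Z$ is standard normal. For $0<q<1$, the optimal bound has the same form with a Laplace variable $L$, of density $e^{-|x|}/2$:

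$$F(S,q)=E\big(S(1-q^2)e^{qL}-1\big)^+.$$

To check this, integrate the call payoff when $(1-q^2)S\le1$. Otherwise integrate the put payoff and use $Ee^{qL}=1/(1-q^2)$. At the money and as $q\to0$, the bound is asymptotic to $q/2$, while the Black–Scholes price is asymptotic to $q/\sqrt{2\pi}$.

## 5. Conclusion

For $q<1$ and $m\ge q$, DKM's formula is exactly the capital needed to hedge a call over arbitrarily many periods. Its delta hedge works because, among all ways of reaching a given state in one step, the zero return leaves the investor with the least wealth. We claim no closed form for a fixed number of periods, for $q\ge1$, or for $m<q$, although Proposition 1 covers those cases.

## 6. Appendix

**PROOF OF LEMMA 1.** Take $d<0<u$ in $I$. The mean-zero distribution on $\{d,u\}$ gives $u\,g(d)-d\,g(u)\le(u-d)c$, that is,

$$\frac{g(u)-c}{u}\le\frac{g(d)-c}{d}.$$

Choose $\lambda$ between the supremum of the left side and the infimum of the right side. Then $g(r)\le c+\lambda r$ for $r\ne0$. Taking $\theta=0$ gives $g(0)\le c$. ♦

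**PROOF OF LEMMA 2.** Put $\ell=\ln\big((1-q^2)S\big)$. Let $\sigma=-1$ on the first branch of (3) and $\sigma=1$ on the second, so that $\sigma\ell\ge0$. On either branch, the left side of (4) equals

$$\frac{1+\sigma}{2}\big(S(1+r)-1\big)+\frac{q-\sigma r}{2(1+\sigma q)}\,e^{-\sigma\ell/q}.\tag{5}$$

When $\ell=0$, both signs give the same value for every $r$, because

$$\frac{q+r}{2(1-q)}-\frac{q-r}{2(1+q)}=\frac{1+r}{1-q^2}-1.$$

So the two branches meet with the same value and the same slope in $S$. Also, (3) gives $|F(S,q)-(S-1)^+|\le q/(1-q)$. This proves the claims of continuity and differentiability. By continuity, it suffices to prove (4) for $|r|<q$.

Fix tomorrow's state, $y=S(1+r)$ and $p=\sqrt{q^2-r^2}>0$. For $t$ between $0$ and $r$, the state from which a return $t$ leads to $(y,p)$ is

$$S(t)=\frac{y}{1+t},\qquad q(t)=\sqrt{p^2+t^2}.$$

The hedge set up at that state delivers the wealth

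$$T(t)=F\big(S(t),q(t)\big)+t\,S(t)\,F_S\big(S(t),q(t)\big).$$

Inequality (4) says that $T(r)\ge T(0)$. It is therefore enough to show that $T'(t)$ has the sign of $t$.

From now on $q$ and $\ell$ denote their values at $t$. They satisfy

$$|t|<q<1,\qquad q'=\frac tq,\qquad \ell'=-\frac{2t}{1-q^2}-\frac1{1+t}.$$

By (5), $T=\frac{1+\sigma}2(y-1)+h$, where

$$h=\frac{q-\sigma t}{2(1+\sigma q)}\,e^{-\sigma\ell/q}>0.$$

Differentiate $\ln h$ with $\sigma$ fixed, using $(q-\sigma t)'=-\frac{\sigma}{q}(q-\sigma t)$:

$$\begin{aligned}\frac{h'}h&=\frac\sigma q\left[-1-\frac{t}{1+\sigma q}+\frac{2t}{1-q^2}+\frac1{1+t}\right]+\frac{\sigma\ell\,t}{q^3}\\[1mm]&=\frac{\sigma t}{q}\left[\frac1{1-\sigma q}-\frac1{1+t}\right]+\frac{\sigma\ell\,t}{q^3}\\[1mm]&=t\left[\frac{q+\sigma t}{q(1-\sigma q)(1+t)}+\frac{\sigma\ell}{q^3}\right].\end{aligned}$$

The last bracket is positive, since $|t|<q<1$ and $\sigma\ell\ge0$. At a point where $\ell=0$, the two branches give the same value of $T$ and the same derivative, namely $tp^2/\big(2q(1-q^2)(1+t)\big)$. Hence $T$ is differentiable throughout, and $T'(t)$ has the sign of $t$. ♦

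**PROOF OF LEMMA 3.** Put $s=1/(1-p^2)$. Let $\sigma=1$ if $S\ge s$ and $\sigma=-1$ otherwise. Define $\varepsilon=\varepsilon_n\ge0$ by $S(1-\sigma\varepsilon)^n=s$. Then $n\varepsilon\to\sigma\ln(S/s)$ and $n\varepsilon^2\to0$.

Consider the following random path with $n+1$ periods.

- In each of the first $n$ periods, provided no jump has yet occurred, the return is $-\sigma\varepsilon$ with probability $p/(p+\varepsilon)$. Otherwise it is a jump, equal to $\sigma p$.
- After a jump, all returns are zero.
- If no jump occurs in the first $n$ periods, the price has reached $s$. The last return is then $\pm p$ with equal probabilities.

The squared returns sum to at most $n\varepsilon^2+p^2$. For large $n$ this is at most $q^2$, so all these paths are admissible. Each return has conditional mean zero. Hence $ES_{n+1}=S$, and $EG_{n+1}=G_0$ for every strategy. It follows that

$$V_{n+1}(S,q)\ge E(S_{n+1}-1)^+=\frac{1+\sigma}2(S-1)+E\big(\sigma(1-S_{n+1})\big)^+.$$

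In the last expectation, keep only the path that has no jump in the first $n$ periods and ends with the return $-\sigma p$. It has probability $\frac12(1+\varepsilon/p)^{-n}$ and final price $s(1-\sigma p)=1/(1+\sigma p)$. Therefore

$$V_{n+1}(S,q)\ge\frac{1+\sigma}2(S-1)+\frac{p}{2(1+\sigma p)}\Big(1+\frac\varepsilon p\Big)^{-n}.$$

The last factor tends to $(S/s)^{-\sigma/p}$, so the right side tends to $F(S,p)$. ♦
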